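# Random Addition Order Limits Error Propagation in Greedy Quartet Placement When Most Quartets Are Decisive

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted ASTRAL builds candidate species trees by adding species in random order, each on the branch that maximizes the quartet score. This search is known to succeed when every quartet favors the same tree. We ask how far the damage spreads when some quartets do not. In a badly chosen order, one misleading quartet can make more than $3/32$ of the output's quartets wrong. We prove that a random order prevents such amplification in expectation. Suppose that weights lie in $[0,1]$ and that all but a fraction $\varepsilon$ of the quartets favor a tree $S$ by a fixed margin. The others may be adversarial. Then one greedy run returns a tree at expected normalized quartet distance $O(\varepsilon\log^9(2/\varepsilon))$ from $S$, for any number $n$ of species and any tree shape. This is optimal up to the logarithmic factor. Consequently, when the three weights of each quartet sum to one, the search is an expected $O(\log^9 n)$-approximation to the minimum total conflict. This case includes minimum quartet inconsistency. For arbitrary weights in $[0,1]$, all placements after the first $m$ together lower the expected normalized score by at most $O(m^{-1/5})$. The results cover the base algorithm of weighted ASTRAL, but not its divide-and-conquer variant.

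**Key words:** Phylogenomics, ASTRAL, stepwise addition, quartet inconsistency, approximation algorithms.

## Introduction

Quartet-based summary methods look for the species tree that agrees best with the four-species subtrees of a set of gene trees. The problem is NP-hard (Lafond and Scornavacca, 2019), so the tree that a user receives depends on the search as well as the objective. When Zhang and Mirarab (2022) weighted quartets by support and branch length, they also replaced ASTRAL's search. Building on Mai and Mirarab (2022), they showed how to find the best placement of one species exactly. Their base algorithm applies this step to all species in random order, repeats with several orders, and combines the results by dynamic programming.

Their Theorem 4 shows that this search returns $S$ if the topology of $S$ is strictly heaviest on *every* quartet. One rogue species can violate that hypothesis. There is also reason to expect trouble when it fails. A greedy run never revisits a decision, its first decisions rest on a handful of quartets, and later species are fitted to a tree that already contains the mistakes. Stepwise addition has a long history (Felsenstein, 1981; Strimmer and von Haeseler, 1996), and Cilibrasi and Vitányi (2011) questioned whether a limited number of random orders can reveal anything about the optimum.

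Existing guarantees for noisy quartets concern other algorithms. Brown and Truszkowski (2010) and Arvanitakis et al. (2026) assume independent errors. Quartet cleaning requires few errors across each branch to be recovered (Berry et al., 1999). The approximation scheme of Jiang et al. (2001) allows arbitrary errors, but its loss is additive. Relative loss is the subject of *minimum quartet inconsistency* (MQI): given one topology for each quartet, find a tree that contradicts the fewest. The best polynomial-time ratio that we know in the literature is $O(n^2)$ (Jiang et al., 2000). Recent work on MQI gives exact parameterized algorithms (Lin, 2026).

The closest analysis is that of Mathieu and Schudy (2008). They proved that greedy assignment in random order, after exhaustive search on a small seed, gives additive approximation schemes for dense Max-Cut and related problems. Random order does not always help: a single greedy run for Max-Cut still has worst-case ratio $1/2$ (Costello et al., 2010). Our question differs from these in three ways. *i*) The search has no optimized seed. *ii*) The available placements change and multiply as the tree grows. *iii*) We want an error nearly proportional to the noise, however small the noise is.

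Here, we prove such a bound when most quartets have a fixed margin. We show that placement errors remain inside regions of the species tree whose size is controlled by the misleading quartets seen so far. Inside those regions, a new species fits almost as well, on average, as the species already placed.

## Result

### Greedy placement with misleading quartets

Give each quartet topology a weight in $[0,1]$, such as its average weight across gene trees. Call a quartet *good* if its topology in a reference tree $S$ outweighs both alternatives by at least $\gamma$, and *bad* otherwise. Good quartets may be highly discordant. Frequencies $(0.4,0.3,0.3)$, for example, are good for $\gamma=0.1$.

**Fixed order.** One bad quartet can cause $n^4/256$ wrong quartets (Proposition 1). It misarranges the first representatives of four clades, and every later species then joins its own clade in the wrong arrangement.

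**Random order.** If at most a fraction $\varepsilon$ of the quartets are bad, the expected fraction of wrong quartets in the output is
$$O\big(\gamma^{-14}\,\varepsilon\log^9(2/\varepsilon)\big)$$
(Theorem 2). The bad quartets may be chosen in any way before the order is drawn. No method can guarantee an error below order $\varepsilon$, since the input could be the exact quartets of another tree at distance $\varepsilon$ from $S$.

### Quality of the optimization

Suppose that the three weights of each quartet sum to one. This holds for MQI and for unweighted ASTRAL on complete binary gene trees. No margin assumption is then needed: one run has expected conflict at most $O(\log^9 n)$ times the minimum (Corollary 1). For complete binary gene trees, choosing the best input tree already gives ratio 2 (Bansal et al., 2011), so the new information concerns the search itself. For MQI, the ratio improves on $O(n^2)$.

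A second guarantee holds for all weights in $[0,1]$, and hence for all three schemes of weighted ASTRAL. After $m$ species have been placed, the expected normalized score can fall by only $O(m^{-1/5})$, however many species follow (Theorem 1).

## Discussion

### Further observations based on the results

Proposition 1 shows that greedy placement can preserve an early mistake indefinitely. The benefit of a random order is that a mistake with large consequences is correspondingly unlikely. In the proof, this balance appears as a coefficient of four. Total loss grows at a relative rate of about $4/t$ per added species, which matches the growth of $\binom t4$. Any larger constant would give a bound with a power of $n$.

The bounds also hold after the dynamic programming step of Zhang and Mirarab (2022). Its search space contains each greedy tree, and our bound on distance follows from a bound on score.

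### Limits and future work

We have not optimized the exponents, and the bounds are not numerical predictions for real datasets. We do not know whether the logarithmic factor is necessary. In particular, one run might be a constant-factor approximation for MQI.

Theorem 2 counts quartets with margin below $\gamma$ as bad. It therefore says little when most weights are tiny relative to the largest, as can happen with length weighting on deep trees or with extensive missing data. Finally, the divide-and-conquer variant proposed for $n\ge200$ places species using only part of the tree. Our proof does not cover it.

## Material and Methods

### Common notations and background

Let $X$ be a set of $n\ge4$ species and let $L=\ln n$. All trees are binary. Each quartet topology $q$ has a weight $w(q)\in[0,1]$. For a tree $T$, let $\overline W(T)$ be the average of $w(T\restriction Q)$ over its quartets $Q$. Let $d(T,S)$ be the fraction of quartets on which $T$ and $S$ differ. Constants in $O(\cdot)$ and $\lesssim$ are absolute.

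**Greedy runs.** Given an order $x_1,\dots,x_n$, put $X_t=\{x_1,\dots,x_t\}$ and $u_t=\min(t,n-t)$. For $Y\subseteq X$, write $Y^t=Y\cap X_t$. A greedy run starts with the tree $T_3$ on $X_3$. It obtains $T_{t+1}$ by attaching $x_{t+1}$ to an edge of $T_t$ that maximizes $\overline W$. Ties may be broken by any rule that does not use the order of later species. The order is uniformly random unless stated otherwise.

**Sides and mass.** The *median* of three leaves is the node where the paths between them meet. For a set $U$ of internal nodes, its *mass* $\mu(U)$ is the number of leaf triples with median in $U$. If $U$ is connected, its *sides* are the leaf sets of the components left after deleting $U$. Let $r_2(U)$ count the leaves outside the largest side, and $r_3(U)$ those outside the two largest. In the reference tree $S$, the symbols $\mu^t,r_2^t,r_3^t$ denote the same quantities with only species in $X_t$ counted.

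Deleting an edge leaves two components, whose leaf sets are the sides of that edge. We call the component with leaf set $Y$ the *subtree on $Y$*, and the deleted edge its *stem*.

**Heavy paths.** Every tree has an edge with at least a third of the leaves on each side. Root the tree at such an edge. At each internal node, call the child with fewer descendant leaves *light* and the other *heavy*, breaking ties arbitrarily. Following heavy children gives the heavy paths (Sleator and Tarjan, 1983). We regard the two that start at the root edge as a single path.

**Loss.** Fix a tree $S$ on $X$ and $\gamma\in(0,1]$, and define good and bad quartets as above. For a topology $q$ on $Q$, set
$$
\ell(q)=\begin{cases}
0&q=S\restriction Q,\\
w(S\restriction Q)-w(q)&q\ne S\restriction Q\text{ and }Q\text{ is good},\\
1&q\ne S\restriction Q\text{ and }Q\text{ is bad}.
\end{cases}
$$
Every wrong topology has loss in $[\gamma,1]$. Put $D(T)=\sum_Q\ell(T\restriction Q)$.

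For $x\notin X_t$, let $g_t(x)$ be the smallest increase in $D$ obtainable by attaching $x$ to $T_t$, and let $\bar g_t$ be its average over $x\notin X_t$. Let $\nu_t$ count the bad quartets formed by $x_{t+1}$ and three members of $X_t$. On a bad quartet, $\ell(q)$ exceeds $w(S\restriction Q)-w(q)$ by an amount in $[0,2]$. Hence
$$D(T_{t+1})-D(T_t)\le g_t(x_{t+1})+2\nu_t. \tag{1}$$

### Theoretical results: error propagation and approximation

All proofs appear in the Appendix.

#### Fixed order

**PROPOSITION 1.** *For every $n$ divisible by four, there are a tree $S$, an MQI input that differs from $S$ on one quartet, and an order for which the greedy tree differs from $S$ on $n^4/256$ quartets. In particular, $d(T_n,S)>3/32$. No ties occur.*

#### Confinement of errors

We track errors by marking internal nodes of $S$. A marked set is *closed* if it contains all internal nodes in the light subtree of each of its members. Its connected components are *patches*.

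A patch consists of a maximal marked stretch of a heavy path, its *spine*, together with the light subtrees of that stretch. Its *interior* $V$ is the set of species in these light subtrees. Its *flanks* $A$ and $B$, with $|A|\le|B|$, are the species sets beyond the two ends of the spine. The sides of the patch are thus $A$, $B$, and the singletons of $V$. A flank is *proper* if it has at least two species.

A *cell* is a patch or a single unmarked internal node. A *border* is an edge of $S$ joining different cells.

Put $\kappa=9/\gamma$ and $K_t=C_1Ln/t$, where $C_1$ is a large absolute constant. The Appendix defines an event $\mathcal E$, of probability at least $1-n^{-7}$, on which every prefix of the order is a representative sample.

**PROPOSITION 2.** *On $\mathcal E$, there are closed sets $\emptyset=M_3\subseteq\dots\subseteq M_n$ such that, for every $t$:*

*(i) each proper flank of a patch of $M_t$ with interior $V$ has at least $\kappa(|V|+K_t)$ species;*

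*(ii) $T_t$ displays the restriction to $X_t$ of the split of each border, whenever both restricted sides are nonempty;*

*(iii)* $\displaystyle \mu^t(M_t)\lesssim\gamma^{-5}L^2\sum_{s=3}^{t-1}(t/s)^3\nu_s$.

#### Growth of errors

**PROPOSITION 3.** *On $\mathcal E$, for $3\le t<n$,*
$$\bar g_t\le\Big(1+\frac1L\Big)\frac{4D(T_t)}t+O(\gamma^{-8}L^6)\,\frac{\mu^t(M_t)}{u_t}.$$

Propositions 2 and 3 give an error bound with a factor $L^9$. The next theorem lets us remove its dependence on $n$.

**THEOREM 1.** *Let the weights be arbitrary in $[0,1]$, and let $4\le m\le n$. Start from any tree $T_m$ on $X_m$, chosen without using the order of later species, and place the remaining species greedily. Then*
$$\mathbb E\,\overline W(T_n)\ge\mathbb E\,\overline W(T_m)-O(m^{-1/5}).$$

**REMARK.** If $T_m$ is optimal on $X_m$, its expected normalized score is at least the optimum on $X$. Theorem 1 then gives an analogue for trees of the scheme of Mathieu and Schudy (2008).

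#### Main guarantee

**THEOREM 2.** *Let the weights lie in $[0,1]$, and let $\gamma,\varepsilon\in(0,1]$. Suppose that all but at most a fraction $\varepsilon$ of the quartets favor $S$ by a margin of at least $\gamma$. A greedy run in uniformly random order satisfies*
$$
\overline W(S)-\mathbb E\,\overline W(T_n)\lesssim\gamma^{-13}\varepsilon\log^9(2/\varepsilon),
\qquad
\mathbb E\,d(T_n,S)\lesssim\gamma^{-14}\varepsilon\log^9(2/\varepsilon).
$$
*Both bounds also hold for any output whose score is at least that of $T_n$.*

**COROLLARY 1.** *Suppose that the three weights of each quartet sum to one. Put $c(T)=1-\overline W(T)$ and $c^*=\min_Tc(T)$. If $c^*=0$, every greedy run is optimal. Otherwise, a run in uniformly random order satisfies*
$$\mathbb E\,c(T_n)\lesssim c^*\min\{\log^9(2/c^*),\ \log^9n\}.$$

**REMARK.** The proof of Theorem 2 also allows random weights, independent of the order, with $\varepsilon$ bounding the expected bad fraction. For example, take $k$ independent, unweighted true gene trees under the multispecies coalescent, with every internal branch at least $f$ coalescent units long. Each expected margin is at least $\theta=1-e^{-f}$ (Allman et al., 2011). Before the order is drawn, let an adversary choose $\beta n$ species and move them arbitrarily in every gene tree. By Hoeffding's inequality, the theorem applies with
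$$\gamma=\theta/2,\qquad \varepsilon=\min\{1,\ 4\beta+2e^{-k\theta^2/8}\}.$$
Neither quantity depends on $n$.

## Appendix: Proofs

We use the following bounds of Hoeffding (1963). The average of $j$ values in $[0,1]$, sampled with or without replacement, differs from its mean by more than $\delta$ with probability at most $2e^{-2j\delta^2}$. The multiplicative Chernoff bounds also hold without replacement.

For an edge $p$ of $T_t$ and a triple $\tau\subseteq X_t$, let $\pi_p(\tau)$ be the member of $\tau$ that lies in the same direction as $p$ from the median of $\tau$. A species attached to $p$ is paired with $\pi_p(\tau)$ in the resulting quartet. Note that $\pi_p(\tau)\ne\pi_{p'}(\tau)$ exactly when the median lies on the path between $p$ and $p'$.

### Proof of Proposition 1

Let $S$ have four subtrees of $n/4$ leaves around one edge, arranged as $Y_1Y_2|Y_3Y_4$. Let $S'$ have the same subtrees arranged as $Y_1Y_3|Y_2Y_4$. The two trees differ exactly on the $n^4/256$ *transversal* quartets, which have one member in each group.

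Add species from the four groups in rotation. Give weight one to the topology of $S'$ on $X_4$ and to the topology of $S$ on every other quartet. All other weights are zero.

We show by induction that $T_t=S'\restriction X_t$. This holds for $t=4$. By symmetry, suppose that the next species $x$ is in $Y_1$. Put $n_i=|Y_i^t|$, so that $n_1\ge1$ and $n_i\le n_1+1$. The placement following $S'$ gets exactly $n_2n_3n_4$ new quartets wrong.

A placement in the subtree on $Y_2^t$, or on its stem, gets a quartet wrong whenever it consists of $x$, a member of $Y_1^t$, and members of two different other groups. The number of these quartets is
$$n_1(n_2n_3+n_2n_4+n_3n_4)\ge\frac{3n_1}{n_1+1}\,n_2n_3n_4>n_2n_3n_4.$$

Every remaining placement gets all new transversal quartets wrong. It also gets another quartet wrong, because any node between it and the $S'$ placement is the median of a triple meeting $Y_1^t$. So the $S'$ placement is the unique best. ∎

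### Two preliminary lemmas

**LEMMA 1.** *Let $U$ be a nonempty connected set of internal nodes in a tree with $j$ leaves.*

*(a) $jr_2(U)r_3(U)/6\le\mu(U)\le jr_2(U)r_3(U)$. The same holds when only a subset of the leaves is counted.*

*(b) The internal nodes in the light subtree of a node $v$ have total mass at most $\frac32\mu(\{v\})$.*

*(c) $U$ contains a path of mass at least $\frac25\mu(U)$. For a patch, the spine is such a path.*

*Proof.* (a) A triple has its median in $U$ exactly when its members lie in different sides. Choosing the members in turn gives at least $jr_2r_3$ ordered triples. Conversely, one member of such a triple avoids the two largest sides, and another avoids the largest.

(b) Let the light subtree have $l$ leaves. A triple with median there has two members there, so there are at most $jl^2/2$ such triples. The branch above $v$ has at least $j/3$ leaves, so $\mu(\{v\})\ge jl^2/3$.

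(c) Follow heavy children within $U$ from its top node, or from both ends of the root edge if both are in $U$. Every other node of $U$ lies in a light subtree of this path. Apply (b). ∎

The next lemma compares placed and unplaced species, even though the tree was fitted to the former. Its proof uses the idea behind exhaustive sampling (Arora et al., 1995) and sample compression (Littlestone and Warmuth, 1986).

**LEMMA 2.** *There is an absolute constant $C_0$ with the following property. Fix a function $\phi(x,\tau,a)\in[0,1]$, defined for $x\in X$, triples $\tau$, and $a\in\tau$. Fix $3\le t<n$, $\delta\in(0,1/2]$, and $I\subseteq X$ with $|I|\ge C_0\delta^{-4}L^2n/u_t$. With probability at least $1-n^{-10}$:*

*(a) $|I^t|$ and $|I\setminus X_t|$ are within a factor $1\pm\delta$ of their means;*

*(b) for every tree on $X_t$, every set $J$ of triples in $X_t$, and every nonempty set $P$ of edges, the averages of*
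$$F(x)=\min_{p\in P}\sum_{\tau\in J}\phi(x,\tau,\pi_p(\tau))$$
*over $I^t$ and over $I\setminus X_t$ differ by at most $\delta|J|$.*

*Proof.* Part (a) is a Chernoff bound. For (b), assume $J\ne\emptyset$ and sample $j=\Theta(\delta^{-2}L)$ triples $\tau_1,\dots,\tau_j$ from $J$ with replacement. There are at most $2n^2$ pairs $(x,p)$. By Hoeffding's inequality, some sample makes
$$\widehat F(x)=\min_{p\in P}\frac1j\sum_i\phi(x,\tau_i,\pi_p(\tau_i))$$
differ from $F(x)/|J|$ by at most $\delta/4$ for every $x\in X$.

The function $\widehat F$ is determined by three things: the sampled triples, the tree restricted to their at most $3j$ members, and the set of edges of that restriction to which placements in $P$ project. So it belongs to a family of at most
$$n^{3j}(2n)^{3j}2^{6j}=\exp(O(\delta^{-2}L^2))$$
functions. This family does not depend on the order.

Condition on a value of $|I^t|$ satisfying (a). Each of $I^t$ and $I\setminus X_t$ is then a uniform subset of $I$ of size at least $C_0\delta^{-4}L^2/2$. For large $C_0$, Hoeffding's inequality and a union bound show that, with the required probability, every function in the family has both averages within $\delta/4$ of its average on $I$. Adding the four errors gives (b). ∎

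### Proof of Theorem 1

Write $c_t=1-\overline W(T_t)$. For $\tau=\{a,b,c\}$, let $\phi(x,\tau,a)=1-w(xa|bc)$ if $x\notin\tau$, and let it be zero otherwise.

Fix $m\le t<n$ and condition on the set $X_N$, where $N=\min(n,2t)$. Apply Lemma 2 within this set, with $I=X_N$ and with all triples and edges of $T_t$. We can take $\delta=\delta_t=\Theta(u_t^{-1/4}\sqrt{\ln t})$.

For $x\notin X_t$, the value $F(x)$ is the total of $1-w$ over the quartets created by placing $x$ greedily. For $y\in X_t$, the pendant edge of $y$ shows that $F(y)$ is at most the corresponding total over the quartets of $T_t$ containing $y$. Hence the average of $F$ over $X_t$ is at most $\frac4t\binom t4c_t\le\binom t3c_t$.

Given the run so far, $x_{t+1}$ is uniform on $X_N\setminus X_t$. Therefore
$$\mathbb E F(x_{t+1})\le\binom t3\big(\mathbb Ec_t+2\delta_t+t^{-10}\big),$$
which is also trivially true if $\delta_t>1/2$. It follows that $\mathbb Ec_{t+1}\le\mathbb Ec_t+O(\delta_t/t)$. Splitting the sum at $n/2$ gives
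$$\sum_{t=m}^{n-1}\frac{\delta_t}t\lesssim\sum_{t\ge m}t^{-5/4}\sqrt{\ln t}+n^{-1/4}\sqrt{\ln n}\lesssim m^{-1/5}.\qquad∎$$

### The event $\mathcal E$

Let $\sigma_x(\tau)$ be the member of $\tau$ that lies in the same direction as leaf $x$ from the median of $\tau$ in $S$. From now on, for $\tau=\{a,b,c\}$, put
$$\phi(x,\tau,a)=\begin{cases}\ell(xa|bc)&x\notin\tau,\\ \mathbf 1[a\ne x]&x\in\tau.\end{cases}$$
This is zero if $a=\sigma_x(\tau)$ and lies in $[\gamma,1]$ otherwise.

Fix a planar drawing of $S$. Every side of an edge is an arc in the resulting circular order of the leaves. Put $\delta=\gamma^2/(20L)$ and $b_t=\lceil C_0\delta^{-4}L^2n/u_t\rceil$. For each $3\le t<n$ with $b_t\le n$, fix a partition of the circle into arcs, called *bins*, of between $b_t$ and $2b_t$ species.

The event $\mathcal E$ has two requirements. First, the conclusions of Lemma 2 hold for every such $t$ and each of its bins. Second, for every $t$ and every union $Y$ of at most two arcs,
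$$|Y^t|\le2\frac tn\big(|Y|+K_t\big),\qquad |Y|\le2\frac nt|Y^t|+K_t. \tag{2}$$
There are at most $n^2$ bins in all, and $O(n^5)$ pairs $(t,Y)$. For large $C_1$, Chernoff bounds and a union bound give $\mathbb P(\mathcal E)\ge1-n^{-7}$.

### Placement decomposes over cells

In this subsection, assume $\mathcal E$ and assume that properties (i) and (ii) of Proposition 2 hold at time $t$. If $Y$ is a proper flank of a patch with interior $V$, then (2) gives $|Y^t|\ge\frac t{2n}(\kappa-1)(|V|+K_t)$. Since $\kappa-1\ge8/\gamma$, a second use of (2) yields
$$Y^t\ne\emptyset,\qquad |V^t|\le\frac\gamma2|Y^t|. \tag{3}$$

For a cell $R$, let $J_R$ be the set of triples of $X_t$ whose median in $S$ lies in $R$. Suppose $J_R\ne\emptyset$. The sides of $R$ then partition $X_t$ into at least three nonempty sets, and by (ii) each is a side of an edge of $T_t$. Deleting the subtrees on these sets leaves a connected set $R'$ of internal nodes of $T_t$. The triples with median in $R'$ are exactly $J_R$.

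For $x\in X$, define
$$\ell_R(x,p)=\sum_{\tau\in J_R}\phi(x,\tau,\pi_p(\tau)),\qquad g_R(x)=\min_p\ell_R(x,p).$$

Now fix $x\notin X_t$. If its neighbor in $S$ is marked, call that neighbor's patch the *home* of $x$. Call a cell $R$ *foreign* if it is not the home and $J_R\ne\emptyset$.

For a foreign cell $R$, let $N_R$ be the side containing $x$. It is a proper flank or a branch of an unmarked node. It meets $X_t$, by (3) in the first case and because $J_R\ne\emptyset$ in the second. Let $e_R$ be the stem of $N_R^t$ in $T_t$.

**LEMMA 3.** *(a) For every foreign cell $R$ and every edge $p$ of $T_t$,*
$$\ell_R(x,p)-\ell_R(x,e_R)\ge\frac\gamma2\,\big|\{\tau\in J_R:\pi_p(\tau)\ne\pi_{e_R}(\tau)\}\big|.$$

*(b) Some edge minimizes $\ell_R(x,\cdot)$ for all cells at once, and $g_t(x)=\sum_{\text{patches }R}g_R(x)$.*

*Proof.* (a) Consider the part of the path from $e_R$ to $p$ that lies in $R'$. If it is empty, both sides of the inequality vanish. Otherwise its sides are $N_R^t$ and some sets $H_1,\dots,H_j$. Let $h_2$ and $h_3$ count the pairs and triples drawn from distinct sets $H_i$.

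Exactly $|N_R^t|h_2+h_3$ triples of $J_R$ change direction. The $|N_R^t|h_2$ that meet $N_R^t$ are correct at $e_R$ and wrong at $p$. Each of the others can reduce the loss by at most one. So the loss increases by at least $\gamma|N_R^t|h_2-h_3$.

If $R$ is an unmarked node, then $h_3=0$. If $R$ is a patch, the placed species of its other flank lie within one $H_i$. Each triple counted by $h_3$ therefore has at least two members in $V^t$, and (3) gives
$$h_3\le\tfrac12|V^t|h_2\le\tfrac\gamma4|N_R^t|h_2.$$
In both cases, $\gamma|N_R^t|h_2-h_3\ge\frac\gamma2(|N_R^t|h_2+h_3)$.

(b) By (a), an edge is optimal for a foreign cell $R$ if it is $e_R$ or lies in the subtree on $N_R^t$.

Suppose first that $x$ has a home $R_0$ with $J_{R_0}\ne\emptyset$. Some edge incident to $R_0'$ minimizes $\ell_{R_0}(x,\cdot)$, since moving further from $R_0'$ changes no direction on $J_{R_0}$. For each foreign $R$, every triple of $J_{R_0}$ has two members in $N_R$. Thus $R_0'$ lies in the subtree on $N_R^t$, and the chosen edge is also optimal for $R$.

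Otherwise only foreign cells matter. Any two sets $N_R$ share $x$, so they are nested or cover $X$. Their restrictions to $X_t$ therefore intersect or are complementary. Extend each subtree on $N_R^t$ to the midpoint of its stem. These extended subtrees intersect pairwise, so the Helly property of subtrees gives a common point. If that point is a node, the midpoints of its incident edges are common too. An edge with a common midpoint is optimal for every cell.

Finally, for a foreign unmarked node $R$, every triple of $J_R$ is correct at $e_R$. So only patches contribute to the minimum. ∎

### Proof of Proposition 2

Properties (i) and (ii) hold for $M_3=\emptyset$. Assume them at time $t$, and let $x=x_{t+1}$ be attached to edge $p$. Define
$$\mathcal Z=\bigcup_{R\text{ foreign}}\{\tau\in J_R:\pi_p(\tau)\ne\pi_{e_R}(\tau)\}.$$
By (1) and Lemma 3,
$$|\mathcal Z|\le4\nu_t/\gamma. \tag{4}$$

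**The broken borders lie on one path.** For a border $e$, let $N_e$ be its side containing $x$, and let $F_e$ be its other side. Call $e$ *broken* if (ii) fails for it in $T_{t+1}$. This happens exactly when $N_e^t$ and $F_e^t$ are nonempty and $p$ lies in the subtree on $F_e^t$, excluding its stem. In particular, $|F_e^t|\ge2$.

For two broken borders, these subtrees share $p$ and hence share a leaf. The two sides $F_e$ thus intersect and both avoid $x$, so they are nested. All broken borders therefore lie on one path of $S$ leading away from $x$.

If no border is broken, put $M_{t+1}=M_t$ and $\psi_t=0$. Otherwise, let $\Pi_t$ be the shortest path containing all unmarked ends of broken borders. Every border has an unmarked end, so this path is nonempty. Put
$$\psi_t=n\big(r_2(\Pi_t)+K_t\big)\big(r_3(\Pi_t)+K_t\big).$$
Note that $\psi_t\ge\mu(\Pi_t)$ and $\psi_t\ge nK_t^2$.

**The bad quartets pay for this path.** We first show that $\mu^t(\Pi_t)\le2|\mathcal Z|$. Let $e^*$ be the broken border farthest from $x$. Consider a cell $R$ that meets $\Pi_t$ and has $J_R\ne\emptyset$.

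If $R$ is an unmarked node, then $F_{e^*}\subseteq X\setminus N_R$. The path from $e_R$ to $p$ therefore passes through the single node of $R'$, and $J_R\subseteq\mathcal Z$.

If $R$ is a patch, it lies between the unmarked ends of $\Pi_t$. So it is foreign, both flanks are proper, and the flank away from $x$ contains $F_{e^*}$. All $|A^t||V^t||B^t|$ triples with one member in each of these sets belong to $\mathcal Z$. By (3),
$$|J_R|\le|A^t||V^t||B^t|+\tfrac12(|A^t|+|B^t|)|V^t|^2+\tfrac16|V^t|^3\le2|A^t||V^t||B^t|.$$
Summing over cells gives $\mu^t(\Pi_t)\le2|\mathcal Z|$.

Next, writing $r_i^t$ for $r_i^t(\Pi_t)$, we claim that
$$t(r_2^t+1)(r_3^t+1)\le48|\mathcal Z|. \tag{5}$$
If $r_3^t\ge1$, this follows from Lemma 1(a).

If $r_3^t=0$, take any broken border $e$. It has an end in $\Pi_t$, so $N_e^t$ and $F_e^t$ are the only two nonempty restricted sides of $\Pi_t$. Consider the triples with one member $a\in N_e^t$ whose median in $T_t$ is the root of the subtree on $F_e^t$. There are at least $|N_e^t|(|F_e^t|-1)$ of them. Each has its median in $S$ in a foreign cell $R$ beyond $e$, and satisfies $\pi_{e_R}(\tau)=a\ne\pi_p(\tau)$. So they belong to $\mathcal Z$, and
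$$t(r_2^t+1)\le2t\min(|N_e^t|,|F_e^t|)\le4|N_e^t||F_e^t|\le8|\mathcal Z|.$$
This proves (5).

Removing the one or two sides of $\Pi_t$ with the most placed species leaves at most two arcs. Hence (2) gives $r_i(\Pi_t)+K_t\lesssim L(n/t)(r_i^t+1)$ for $i=2,3$. With (4) and (5),
$$\psi_t\lesssim\gamma^{-1}L^2(n/t)^3\nu_t. \tag{6}$$

**Updating the marks.** Obtain $M_{t+1}$ in three steps. In each, $A$, $B$ and $V$ refer to the current patch containing $\Pi_t$.

1. Mark $\Pi_t$ and the internal nodes of its light subtrees.
2. If $A$ is proper and $|A|<\min\{n/3,\kappa(|V|+K_t)\}$, mark the internal nodes of the subtree on $A$.
3. If the patch still has a proper flank smaller than $\kappa(|V|+K_t)$, mark every internal node of $S$.

The subtree in step 2 points away from the root edge because $|A|<n/3$. So the marked set remains closed. Other patches are unchanged or absorbed, and $K_{t+1}\le K_t$, which gives (i). Every remaining border is an old unbroken border, which gives (ii).

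**The total marked mass.** Put $\Psi_t=\sum_{s<t}\psi_s$. We bound the mass marked in the updates $s<t$, up to the moment when step 3 first marks anything.

By Lemma 1(b), step 1 of update $s$ adds at most $\frac52\psi_s$. For a patch $R$, Lemma 1 gives $n|V|^2\le6\mu(R)\le15\mu(\text{spine})$. So step 2 adds at most
$$\tfrac12n|A|^2\le\kappa^2n(|V|^2+K_s^2)\le\kappa^2\big(15\mu(\text{spine})+\psi_s\big).$$

When step 2 applies, both flanks are proper. A node marked as part of a whole subtree has a marked heavy path down to a leaf, so it cannot lie on such a spine. Every node of this spine therefore belongs to one of the paths $\Pi_{s'}$, $s'\le s$. After step 2, the marked stretch containing the spine reaches a leaf, so none of these nodes is on a spine in a later use of step 2. The spine masses thus sum to at most $\Psi_t$, and the marked mass is $O(\kappa^2\Psi_t)$.

Suppose step 3 applies in some update $s<t$. Then either the offending flank has at least $n/3$ species or the other flank is a singleton. In both cases, $n\le3\kappa(|V|+K_s)$. Hence
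$$n^3\lesssim\kappa^2n(|V|^2+K_s^2)\lesssim\kappa^4\Psi_t,$$
and $\mu^t(M_t)\le t^3\lesssim\kappa^4(t/n)^3\Psi_t$.

Suppose instead that step 3 has never applied. For each patch $R$ of $M_t$, Lemma 1(a) and (2) give
$$
\begin{aligned}
\mu^t(R)&\le4(t/n)^3\,n(|A|+|V|+K_t)(|V|+K_t)\\
&\le4(t/n)^3\big(12\mu(R)+nK_t(|A|+2K_t)\big).
\end{aligned}
$$
Choose $s<t$ with $\Pi_s\subseteq R$. If $A$ is proper, choose it so that $\Pi_s$ meets the spine. The largest side of $\Pi_s$ then misses an entire flank, so $r_2(\Pi_s)\ge|A|$. This inequality is trivial if $|A|=1$. Thus $nK_t(|A|+2K_t)\le2\psi_s$. Different patches use different $s$, and summing gives $\mu^t(M_t)\lesssim\kappa^2(t/n)^3\Psi_t$.

In either case, (6) gives (iii). ∎

### Proof of Proposition 3

Lemma 3(b) gives $g_t(x)\le\mu^t(M_t)$, which proves the claim when $b_t>n$. Assume $b_t\le n$.

For $y\in X_t$, let $p_y$ be its pendant edge in $T_t$, and put $\lambda_R(y)=\ell_R(y,p_y)$. Then $g_R(y)\le\lambda_R(y)$. Triples containing $y$ contribute zero to $\lambda_R(y)$, and the others contribute the loss of a quartet of $T_t$. So
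$$\sum_{\text{patches }R}\ \sum_{y\in X_t}\lambda_R(y)\le4D(T_t). \tag{7}$$

Fix a patch $R$ with $J_R\ne\emptyset$ and a bin $I$. We will show that only a few triples matter to $g_R$ on $I$. The *distance* between two maps of the form $\sigma_x$ or $\pi_p$ is the number of triples in $J_R$ on which they differ.

Let $y_0$ minimize $\lambda_R$ on $I^t$, and put $a=\lambda_R(y_0)$ and $p_0=p_{y_0}$. Let $v_{R,I}$ count the triples $\tau\in J_R$ for which $\sigma_x(\tau)$ varies over $x\in I$. Set
$$\rho=v_{R,I}+a/\gamma.$$
For every $x\in I$, the distance from $\sigma_x$ to $\pi_{p_0}$ is at most $\rho$, so $g_R(x)\le\rho$. If $p$ minimizes $\ell_R(x,\cdot)$, then $\pi_p$ is within $\rho/\gamma$ of $\sigma_x$, and hence within $2\rho/\gamma$ of $\pi_{p_0}$.

Let $P$ be the set of all edges $p$ with $\pi_p$ within $2\rho/\gamma$ of $\pi_{p_0}$. Let $U$ be the set of nodes of $R'$ on paths from $p_0$ to edges of $P$. It is empty or connected. Any path in $U$ is covered by two of these paths, and so has mass at most $4\rho/\gamma$ in $T_t$. By Lemma 1(c), the mass of $U$ is at most $10\rho/\gamma$.

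Let $J\subseteq J_R$ consist of the triples with median in $U$, those counted by $v_{R,I}$, and those on which $\sigma_{y_0}$ and $\pi_{p_0}$ differ. Then $|J|\le11\rho/\gamma$. On $J_R\setminus J$, all the maps $\sigma_x$ for $x\in I$ and $\pi_p$ for $p\in P$ agree. So the function $F$ of Lemma 2 equals $g_R$ on $I$. Since $a$ is at most the average of $\lambda_R$ on $I^t$, and $11\delta/\gamma\le1$,
$$\operatorname*{avg}_{x\in I\setminus X_t}g_R(x)\le\Big(1+\frac{11\delta}{\gamma^2}\Big)\operatorname*{avg}_{y\in I^t}\lambda_R(y)+v_{R,I}.$$

Multiply by $|I\setminus X_t|/(n-t)$ and use Lemma 2(a). Our choice of $\delta$ gives $\frac{1+\delta}{1-\delta}(1+11\delta/\gamma^2)\le1+1/L$, so
$$\frac1{n-t}\sum_{x\in I\setminus X_t}g_R(x)\le\frac{1+1/L}t\sum_{y\in I^t}\lambda_R(y)+\frac{4b_t}n\,v_{R,I}.$$

For a fixed triple $\tau$, the map $x\mapsto\sigma_x(\tau)$ is constant on each of three arcs that cover the circle. It therefore varies on at most three bins, and $\sum_Iv_{R,I}\le3|J_R|$. Now sum over bins and patches, using Lemma 3(b), inequality (7), and $b_t/n\lesssim\gamma^{-8}L^6/u_t$. ∎

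### Proof of Theorem 2

Let $\varepsilon_0$ be the exact fraction of bad quartets. We first prove
$$\mathbb E D(T_n)\lesssim\gamma^{-13}L^9\varepsilon_0n^4. \tag{8}$$
If $\varepsilon_0=0$, the placement following $S$ is always the unique best, and $T_n=S$. So assume $\varepsilon_0\ge n^{-4}$.

Since $\mathbb E\nu_s=\varepsilon_0\binom s3$, Proposition 2 gives
$$\mathbb E\big[\mu^t(M_t)\mathbf 1_{\mathcal E}\big]\lesssim\gamma^{-5}L^2\varepsilon_0t^4.$$
The next species is uniform among those unplaced, so $\mathbb Eg_t(x_{t+1})=\mathbb E\bar g_t$. The complement of $\mathcal E$ contributes at most $t^3n^{-7}\le\varepsilon_0t^3$ to this expectation. By (1) and Proposition 3,
$$\mathbb ED(T_{t+1})\le\Big(1+\frac4t+\frac4{Lt}\Big)\mathbb ED(T_t)+O(\gamma^{-13}L^8)\frac{\varepsilon_0t^4}{u_t}.$$

Put $z_t=\mathbb ED(T_t)/t^4$, so that $z_3=0$. Because $(1+1/t)^4\ge1+4/t$,
$$z_{t+1}\le\Big(1+\frac4{Lt}\Big)z_t+O(\gamma^{-13}L^8)\frac{\varepsilon_0}{u_t}.$$
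The product of the factors $1+4/(Lt)$ is at most $e^4$, and $\sum_t1/u_t\lesssim L$. This proves (8).

Now let $m=\min\{n,\lceil(2/\varepsilon)^5\rceil\}$. Given the set $X_m$, the run up to time $m$ is a greedy run in uniformly random order on that set. Its bad fraction has mean at most $\varepsilon$, and $\mathbb E\,\overline W(S\restriction X_m)=\overline W(S)$. Loss bounds the score deficit from above. So (8), applied within $X_m$ and averaged, gives
$$\overline W(S)-\mathbb E\,\overline W(T_m)\lesssim\gamma^{-13}\varepsilon\log^9(2/\varepsilon).$$
If $m<n$, Theorem 1 shows that the remaining placements add only $O(m^{-1/5})=O(\varepsilon)$. This proves the score bound.

For any tree $T$ on $X$, each wrong good quartet loses at least $\gamma$ against $S$, and each bad quartet gains at most one. Hence
$$\gamma\,d(T,S)\le\overline W(S)-\overline W(T)+2\varepsilon.$$
This gives the distance bound, both for $T_n$ and for any tree that scores at least as well. ∎

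### Proof of Corollary 1

Let $S$ be optimal. If $c^*\binom n4<1/2$, then $w(S\restriction Q)>1/2$ for every $Q$, and every greedy run returns $S$.

Otherwise $\log(2/c^*)\lesssim\log n$. A quartet with $w(S\restriction Q)\ge2/3$ is good for $\gamma=1/3$. By Markov's inequality, the bad fraction is at most $\varepsilon=\min\{1,3c^*\}$. Theorem 2 now gives
$$\mathbb E\,c(T_n)\le c^*+O\big(c^*\log^9(2/c^*)\big).\qquad∎$$
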